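# How Sensitive Are Temporal Motif Counts to the Duration? A 123 Theorem for the Sample Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif count, and the accuracy with which edge sampling estimates it, depend on a duration chosen by the analyst. We determine how strong this dependence can be. Suppose that edges arrive according to a Poisson process with an arbitrary, possibly random, intensity, and that their node pairs are i.i.d. Increasing the duration from $\delta$ to $\delta'$ then multiplies the expected count of any $l$-edge motif by less than $n^l-(n-1)^l$, where $n=\lceil\delta'/\delta\rceil$. Decreasing it from $\delta'$ to $\delta$ multiplies the relative error of the edge sampling estimator by less than the same factor. Both bounds are best possible for every motif. They follow from a sharp distribution-free inequality for the range of $l$ i.i.d. real random variables, whose case $l=2$ is the 123 theorem of Alon and Yuster. We also prove a sharp counterpart for star counts in arbitrary deterministic streams.

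## 1. Introduction

Messages, payments and other interactions are commonly recorded as streams of timestamped edges. A standard summary of such a stream is the number of occurrences of a small ordered pattern, called a temporal motif, within a duration $\delta$ [9]. In large streams this number is estimated by sampling [8, 12], and confidence intervals are available for the estimate [13].

These methods take $\delta$ as given, although the application seldom determines it precisely. One analyst may use twelve hours where another uses a day. How different can their counts be? And how much accuracy can be lost when a sampling rate tuned for the longer duration is used for the shorter one?

When edges arrive at a constant rate over a long period, doubling $\delta$ multiplies the expected count of a three-edge motif by about 4. Real streams have bursts and daily cycles. We show that over all arrival intensities the supremum of this factor is exactly 7, and we find the corresponding constant for every motif size and every pair of durations.

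### 1.1. Related Work

Zhu and Kolaczyk [13] study the consistency and asymptotic normality of the edge sampling estimator of Wang et al. [12] at a fixed duration. Their stochastic model has homogeneous Poisson arrivals and uniformly chosen node pairs. In their supplement, the mean count is expressed through the probability that $l$ independent uniform times have range at most $\delta$. They name inhomogeneous arrivals as a direction for further study. Our starting point is that same probability, with the uniform law replaced by an arbitrary one.

Expected counts in a temporal block model are computed in [10], and thresholds in $\delta$ for the appearance of a motif under uniform time labels are found in [3]. These results concern specified arrival laws.

For two points, the distribution-free problem is classical. Alon and Yuster [2] proved that i.i.d. real random variables $X,Y$ satisfy
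$$P(|X-Y|\le\delta')<\big(2\lceil\delta'/\delta\rceil-1\big)\,P(|X-Y|\le\delta),\qquad 0<\delta<\delta', \tag{1.1}$$
and that the constant is optimal. The case $\delta=1$, $\delta'=2$, with constant 3, is known as the 123 theorem; see also [1]. Extensions treat sums in place of differences, and variables with values in vector spaces or groups [2, 5, 7, 11].

We know of no earlier determination of the sharp constant for the range of three or more points. An elementary bound comes from cutting the line into cells of length $\delta$. A tuple of range at most $n\delta$ lies in $n+1$ consecutive cells, and Hölder's inequality then gives the constant $(n+1)^l-n^l$. For doubling with three points, this is 19.

### 1.2. Our Contributions and Paper Outline

We prove that the sharp constant is $n^l-(n-1)^l$ for all $n$ and $l$. From the same argument we obtain sharp bounds for expected motif counts, for the relative error of edge sampling, and for star counts in deterministic streams.

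Two ideas are taken from [2]: widely spread arithmetic progressions as nearly extremal examples, and induction by removing mass at a well-chosen point. For $l=2$ one can choose a point with the most neighbors. For general $l$ we reduce the problem to a family of inequalities on the quantile scale that do not involve $l$. We then find a suitable point by a covering argument, which is the main step.

Section 2 gives the background. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. The appendices contain the proofs.

## 2. Background

Throughout, $l\ge2$ and $0<\delta<\delta'$. We write
$$n=\lceil\delta'/\delta\rceil\ge2,\qquad K_{n,l}=n^l-(n-1)^l.$$

### 2.1. Notation and Definitions

**Definition 2.1 (Temporal graph and motif count [9]).** A temporal graph is a sequence $(e_i,t_i)$, $i=1,\dots,m$, where each $e_i$ is an ordered pair of distinct nodes and $t_1<\dots<t_m$. An $l$-edge motif $H$ is an ordered list of $l$ directed edges forming a connected multigraph. A $\delta$-instance of $H$ is a subsequence $i_1<\dots<i_l$ that matches this list under a bijection of nodes and has $t_{i_l}-t_{i_1}\le\delta$. The number of $\delta$-instances is $C_\delta$.

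**Definition 2.2 (Stream with arbitrary intensity).** Let $\Lambda$ be a deterministic or random atomless measure on an observation interval $[0,\tau]$, whose total mass satisfies $0<E|\Lambda|^{2l-1}<\infty$. Given $\Lambda$, the timestamps form a Poisson process with intensity measure $\Lambda$. The node pairs are i.i.d. and independent of $\Lambda$ and the timestamps. We write $\gamma_H$ for the probability that $l$ successive pairs match $H$, and assume $\gamma_H>0$.

The uniform model of [13] and the block model simulated there are both special cases with constant rate.

### 2.2. The Estimator under Edge Sampling

Let $\eta_\delta(e_i)$ be the number of $\delta$-instances containing the $i$th edge. Let $\omega_1,\omega_2,\dots$ be independent Bernoulli$(p)$ variables, independent of the stream, with $0<p<1$. The estimator of [12] is
$$\hat C_\delta=\frac1{pl}\sum_i\omega_i\,\eta_\delta(e_i).$$
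It is unbiased given the stream, and
$$E(\hat C_\delta-C_\delta)^2=\frac{1-p}{pl^2}\,E\sum_i\eta_\delta(e_i)^2. \tag{2.1}$$
We measure its accuracy by the relative error
$$\mathrm{RE}(\delta)=\frac{\{E(\hat C_\delta-C_\delta)^2\}^{1/2}}{EC_\delta}.$$

### 2.3. Quantile Notation

In this subsection the unit of time is $\delta$. Let $\mu$ be a finite measure on $\mathbb R$ with total mass $|\mu|$, and put
$$Q(u)=\inf\{x:\mu(-\infty,x]\ge u\}\quad(0<u<|\mu|),\qquad w(\mu)=\max_x\mu[x,x+1].$$

A *block* of length $h>0$ is an open interval $I=(u,u+h)$. Its *span* is the diameter of $Q(I)$ if $I\subset(0,|\mu|)$, and is infinite otherwise. Thus length measures mass and span measures time. A block is *short* if its span is at most 1. The greatest length of a short block is $w(\mu)$. When a block is cut into smaller blocks, their spans add up to at most its span.

With $|\cdot|$ denoting the Lebesgue measure of a set, define
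$$A_r(h)=\{u:(u,u+h)\text{ has span at most }r\},\qquad N_r(h)=|A_r(h)|,\qquad S_r(\theta)=\int_\theta^\infty N_r(h)\,dh.$$
For $x\in\mathbb R$, let $A_r^x(h)$ consist of those $u\in A_r(h)$ for which $Q((u,u+h))\cup\{x\}$ also has diameter at most $r$. Put $N_r^x(h)=|A_r^x(h)|$. If $\mu$ has finite support, all these sets are finite unions of compact intervals.

We use two elementary facts. Passing to sub-blocks gives
$$A_r(h')+[0,h'-h]\subset A_r(h),\qquad A_r^x(h')+[0,h'-h]\subset A_r^x(h)\qquad(h\le h'). \tag{2.2}$$
Also, if $B$ is compact and nonempty, $s>0$, and $B+[0,s]$ has $c$ components, then
$$|B+[0,s]|\ge|B|+cs, \tag{2.3}$$
because each component ends with an interval of length $s$ whose interior misses $B$.

## 3. Main results

### 3.1. An Inequality for the Sample Range

**Theorem 3.1 (123 theorem for the range).** *Let $X_1,\dots,X_l$ be i.i.d. real random variables, and let $R_l=\max_iX_i-\min_iX_i$. Then*
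$$P(R_l\le\delta')<\big(n^l-(n-1)^l\big)\,P(R_l\le\delta). \tag{3.1}$$
*For every $l$, $\delta$ and $\delta'$, the constant is best possible.*

The proof is in Appendix C. It integrates the following inequality, proved in Appendix B, against a power of $\theta$.

**Proposition 3.2.** *For every finite measure $\mu$, every integer $n\ge2$ and every $\theta\ge0$,*
$$D(\theta):=n^2S_1\!\left(\frac\theta n\right)-(n-1)^2S_1\!\left(\frac\theta{n-1}\right)-S_n(\theta)\ \ge\ 0. \tag{3.2}$$

For $n=2$, Proposition 3.2 follows by bisecting blocks. For $n\ge3$ we remove mass at the atom provided by the next lemma, proved in Appendix A.

**Lemma 3.3.** *Let $n\ge3$, let $\mu\ne0$ have finite support, and put $\kappa=(1-1/n)\,w(\mu)$. There is an atom $x$ of $\mu$ for which $M=\kappa+N_1^x(\kappa)$ satisfies*
$$M\ge w(\mu)\qquad\text{and}\qquad \mu[x-n,x+n]\le(2n-1)M.$$

*Remark.* For $n\ge3$, (3.2) cannot be proved by comparing integrands. Take $n=3$ and atoms of masses $2,2,4,2,2$ at spacing $1.1$. Then $N_3(6)=6$, whereas $3N_1(2)-2N_1(3)=4$.

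### 3.2. Deterministic Graph Streams

For a single motif in a deterministic stream, $C_\delta$ can be zero while $C_{\delta'}$ is large. Totals over families of motifs behave better. Let $C^\star_{j,\delta}$ be the total count of all $j$-edge motifs whose edges share a source node. In particular, $C^\star_{1,\delta}=m$. Define $c_1,\dots,c_l$ by the polynomial identity
$$\binom{nx}{l}-\binom{(n-1)x}{l}=\sum_{j=1}^lc_j\binom xj. \tag{3.3}$$
Comparing leading coefficients gives $c_l=K_{n,l}$.

**Theorem 3.4 (Star counts).** *Every temporal graph satisfies*
$$C^\star_{l,\delta'}\le\sum_{j=1}^lc_j\,C^\star_{j,\delta},$$
*and none of the coefficients can be decreased. The same holds for the total counts of motifs with a common target, and for the total counts of two-node motifs.*

For example,
$$C^\star_{3,2\delta}\le7\,C^\star_{3,\delta}+4\,C^\star_{2,\delta}.$$
The proof is in Appendix D.

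### 3.3. Stochastic Graph Streams

In the stochastic model the bound holds for each motif separately.

**Theorem 3.5 (Sensitivity to the duration).** *For every $l$-edge motif $H$ and every stream as in Definition 2.2,*
$$EC_{\delta'}<K_{n,l}\,EC_\delta\qquad\text{and}\qquad \mathrm{RE}(\delta)<K_{n,l}\,\mathrm{RE}(\delta').$$
*Fix $H$, the law of the node pairs, $p$, $\delta$ and $\delta'$. Then neither constant can be decreased, even among streams with a deterministic, piecewise constant rate (with $\tau$ arbitrary).*

The proof is in Appendix E. By (2.1), multiplying the odds $p/(1-p)$ by $K_{n,l}^2$ always preserves the relative error when the duration is shortened from $\delta'$ to $\delta$. No smaller multiplier always does so.

## 4. Numerical Illustration

The values below come from closed formulas and involve no simulation. Consider a network that is active at a constant rate for the same two hours on each of 100 days, and is silent otherwise. Take $\delta=20$ hours and $\delta'=n\delta$ with $n\in\{2,3\}$. By (C.2) below,
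$$\frac{EC_{\delta'}}{EC_\delta}=K_{n,l}-\frac{nK_{n,l}-n^l}{100}.$$
The table compares this ratio with the long-run ratio $n^{l-1}$ for a constant rate and with the two upper bounds.

| $l$ | $n$ | Constant rate | Daily activity | Theorem 3.5 | Cell bound |
|---|---|---|---|---|---|
| 2 | 2 | 2 | 2.98 | 3 | 5 |
| 3 | 2 | 4 | 6.94 | 7 | 19 |
| 4 | 2 | 8 | 14.86 | 15 | 65 |
| 3 | 3 | 9 | 18.70 | 19 | 37 |
| 4 | 3 | 27 | 63.86 | 65 | 175 |

A strong daily cycle is therefore close to the worst case. The rows with $n=2$ keep the same daily-activity ratio when $\delta'$ is only 26 hours, which explains the ceiling in the definition of $n$.

## 5. Discussion

We have found the largest factor by which a change of duration can alter an expected temporal motif count, over all arrival intensities. The factor depends on the motif only through its number of edges. It is also the worst possible loss of accuracy for edge sampling when the duration is shortened.

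Theorem 3.5 relies on both parts of Definition 2.2. It can fail for regularly spaced arrivals, or when the node pairs depend on time, as with replies sent after a fixed delay. A ratio of expected counts above $K_{n,l}$ therefore cannot be explained by fluctuations in the overall rate alone.

Two questions remain open. We have not determined how much the relative error can increase when the duration is lengthened. Nor do we know the sharp growth factor for $E\sum_i\eta_\delta(e_i)^2$, which governs the absolute width of the confidence intervals in [13].

## Appendix A. Proof of Lemma 3.3

Multiply $\mu$ by a constant so that $w(\mu)=2n$. Then $\kappa=2n-2$. Put $h=2n-1=\kappa+1$ and write $A(\cdot)=A_1(\cdot)$. For $y\in(0,|\mu|)$, let
$$a(y)=N_1^{Q(y)}(\kappa),\qquad b(y)=\mu[Q(y)-n,\,Q(y)+n].$$
Every $Q(y)$ is an atom, so it suffices to find $y$ with
$$a(y)\ge2\qquad\text{and}\qquad b(y)\le h\,(\kappa+a(y)). \tag{A.1}$$

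**Case 1: $a(y)\ge3$ for some $y$.** The preimage under $Q$ of $[Q(y)-1,Q(y)+1]$ is an interval with endpoints $y-\alpha$ and $y+\beta$, where $\alpha,\beta\ge0$. Every block of length $\kappa$ inside $(y-\alpha,y)$ or $(y,y+\beta)$ is counted by $a(y)$. Hence $a(y)\ge(\alpha-\kappa)_++(\beta-\kappa)_+$, and so $\alpha+\beta\le2\kappa+a(y)$.

The rest of $[Q(y)-n,Q(y)+n]$ is covered by $2n-2=\kappa$ unit intervals, each of mass at most $2n$. Therefore
$$b(y)\le2\kappa+a(y)+2n\kappa=h\kappa+3\kappa+a(y)\le h\kappa+(\kappa+1)\,a(y).$$
This is (A.1).

**Case 2: $a(y)<3$ for all $y$.** Let $h'\ge h$, and let $B\subset A(h')$ be compact and nonempty with diameter less than $h'$. Any $y\in(\max B,\min B+h')$ lies in all the blocks $(u,u+h')$ with $u\in B$. Thus $B\subset A_1^{Q(y)}(h')$, and (2.2) gives
$$|B+[0,h'-\kappa]|\le a(y)<3. \tag{A.2}$$

Let $G=A(h)+[0,1]$, and let $Z=[z,z+\zeta+1]$ be a longest component of $G$. The set $B_0=A(h)\cap[z,z+\zeta]$ contains $z$ and $z+\zeta$, and $B_0+[0,1]=Z$.

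There is a short block of length $h+1$, so $A(h)$ contains a unit interval and $\zeta\ge1$. We also have $\zeta<2$. Otherwise $B=A(h)\cap[z,z+3]$ would have diameter at most $3<h$ and satisfy $B+[0,1]\supset[z,z+3]$, contrary to (A.2).

We choose $y$ from the interval $Y=(z+\zeta,z+h)$, which has length $h-\zeta>0$. Applying (A.2) to $B_0$ gives
$$a(y)\ge\zeta+1\ge2\qquad(y\in Y). \tag{A.3}$$

*Step 1: for $y\in Y$, neither $(y-h,y)$ nor $(y,y+h)$ is short.*

Suppose that $u\in A(h)$ for $u=y-h$ or $u=y$. Since $y-h<z$ and $y>z+\zeta$, the interval $[u,u+1]\subset G$ is not contained in $Z$. It therefore lies in another component of $G$. The set $B=B_0\cup\{u\}$ has diameter less than $h$, and $|B+[0,1]|=\zeta+2\ge3$. This contradicts (A.2).

*Step 2: if $s\ge0$ and $J$ is a closed interval of length less than $h$, then*
$$|A(h+s)\cap J|\le(\zeta-s)_+. \tag{A.4}$$

We may assume that $B=A(h+s)\cap J$ is nonempty. By (2.2), $B+[0,s+1]\subset G$. If this set is an interval, then (2.3) and the choice of $Z$ give $|B|+s+1\le\zeta+1$. If it is not an interval, then (2.3) and (A.2) give $|B|+2(s+1)<3$, so $|B|<1-2s\le\zeta-s$.

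*Step 3: choice of $y$.*

Put $s_0=h(\zeta-1)/\kappa\ge0$. Since $\kappa=h-1$,
$$\kappa(\zeta-s_0)=h-\zeta=|Y|.$$
Fix $s>s_0$. Given $y\in Y$, place $n-1$ blocks of length $h+s$ end to end on each side of $(y-h,y+h)$. There are $2n-2=\kappa$ such blocks, and the left endpoint of each is $y$ plus a constant. By (A.4), the set of $y\in Y$ for which at least one of them is short has measure at most $\kappa(\zeta-s)_+<|Y|$. Choose $y\in Y$ outside this set.

Let $L=h+(n-1)(h+s)$. By this choice and Step 1, each of $(y-L,y)$ and $(y,y+L)$ is cut into $n$ blocks, none of them short. Both therefore have span greater than $n$. It follows that the preimage of $[Q(y)-n,Q(y)+n]$ extends at most $L$ to either side of $y$. Thus
$$b(y)\le2L=2nh+\kappa s.$$

The function $b$ takes finitely many values. Letting $s\downarrow s_0$, we obtain some $y\in Y$ with
$$b(y)\le2nh+h(\zeta-1)=h(\kappa+\zeta+1).$$
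Together with (A.3), this proves (A.1). ∎

## Appendix B. Proof of Proposition 3.2

Since $D$ is continuous, we may assume $\theta>0$.

*Step 1: cutting into equal blocks.* Cut a block of length $nh$ into $n$ blocks of length $h$. If its span is at most an integer $j\ge1$, then at most $j-1$ of the parts have span greater than 1. Hence
$$\sum_{j=1}^n\mathbf 1\{u\in A_j(nh)\}\le\sum_{i=0}^{n-1}\mathbf 1\{u+ih\in A_1(h)\}. \tag{B.1}$$
Integrating in $u$ gives $\sum_jN_j(nh)\le nN_1(h)$. Integrating next over $h\ge\theta/n$ gives
$$\sum_{j=1}^nS_j(\theta)\le n^2S_1(\theta/n).$$
For $n=2$ this is (3.2). For general $n$ it proves (3.2) whenever
$$w(\mu)\le\theta/(n-1), \tag{B.2}$$
because then $S_1(\theta/(n-1))=0$. From now on, $n\ge3$.

*Step 2: a formula for finite support.* Fix a finite set $\mathcal X\subset\mathbb R$. List its maximal subsets of diameter at most $r$ from left to right as $P_1,P_2,\dots$, and put $V_j=P_j\cap P_{j+1}$. For nonempty $T\subset\mathcal X$, the indices $j$ with $T\subset P_j$ are consecutive. This gives the standard identity for cliques of an interval graph,
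$$\mathbf 1\{\operatorname{diam}T\le r\}=\sum_j\mathbf 1\{T\subset P_j\}-\sum_j\mathbf 1\{T\subset V_j\}. \tag{B.3}$$

Let $\mu$ be supported in $\mathcal X$, with zero masses allowed. If $P$ is a run of consecutive points of $\mathcal X$, the set of $u$ for which $Q$ maps $(u,u+h)$ into $P$ has measure $(\mu(P)-h)_+$. Apply (B.3) to $T=Q((u,u+h))$ and integrate in $u$ and $h$:
$$2S_r(\theta)=\sum_j(\mu(P_j)-\theta)_+^2-\sum_j(\mu(V_j)-\theta)_+^2. \tag{B.4}$$
In particular, $S_r(\theta)$ is continuously differentiable in the masses. Write $\partial_x$ for the derivative in the mass at $x$. Then
$$\partial_xS_r(\theta)=\sum_{j:\,x\in P_j}(\mu(P_j)-\theta)_+-\sum_{j:\,x\in V_j}(\mu(V_j)-\theta)_+=N_r^x(\theta).$$
The last equality follows by applying (B.3) to $T=Q((u,u+\theta))\cup\{x\}$ and integrating in $u$.

*Step 3: if (B.2) fails, some point of positive mass has $\partial_xD(\theta)\ge0$.* Take $x$, $\kappa$ and $M$ from Lemma 3.3. By (2.2) and (2.3),
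$$h+N_1^x(h)\ge h'+N_1^x(h')\qquad\text{if }h\le h'\text{ and }N_1^x(h')>0. \tag{B.5}$$
Since (B.2) fails, $\theta/n<\kappa$. Also $N_1^x(\kappa)=M-\kappa>0$. Hence
$$M':=\frac\theta n+N_1^x\!\left(\frac\theta n\right)\ge M\ge w(\mu)>\frac\theta{n-1}.$$
It follows that $N_1^x(\theta/(n-1))\le M'-\theta/(n-1)$. Indeed, this is (B.5) if the left side is positive, and otherwise it follows from the last display. Moreover, Lemma 3.3 gives
$$N_n^x(\theta)\le\big(\mu[x-n,x+n]-\theta\big)_+\le(2n-1)M'-\theta.$$
Combining these bounds,
$$\partial_xD(\theta)\ge n^2\Big(M'-\frac\theta n\Big)-(n-1)^2\Big(M'-\frac\theta{n-1}\Big)-(2n-1)M'+\theta=0.$$

*Step 4: removing mass.* Write $D_\nu$ for the function (3.2) of a measure $\nu$. Let $\mu$ have finite support and let $\varepsilon>0$. Minimize $D_\nu(\theta)+\varepsilon|\nu|$ over the compact set of measures $0\le\nu\le\mu$. At a minimizer, every point $x$ of positive mass has $\partial_xD_\nu(\theta)\le-\varepsilon$.

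By Step 3, the minimizer satisfies (B.2). By Step 1, the minimum is then nonnegative. Therefore $D_\mu(\theta)+\varepsilon|\mu|\ge0$, and we let $\varepsilon\downarrow0$.

*Step 5: general measures.* By scaling, assume $|\mu|=1$. Let $\mu_q$ put mass $1/q$ at each of the points $Q((j-\tfrac12)/q)$, $j=1,\dots,q$, and let $Q_q$ be its quantile function. For $1/q<u<1-1/q$,
$$Q(u-1/q)\le Q_q(u)\le Q(u+1/q),$$
and the same holds with $Q$ and $Q_q$ exchanged. So if a block has span at most $r$ for one of the two measures, trimming $1/q$ from each end gives a block of span at most $r$ for the other. Since $N_r\le1$, the two values of $S_r(\theta)$ differ by at most $2/q$. Letting $q\to\infty$ proves (3.2) for $\mu$. ∎

## Appendix C. Proof of Theorem 3.1

*The inequality.* Rescale time so that $\delta=1$. It suffices to treat $\delta'=n$. Let $\mu$ be the common law, and write $X_i=Q(U_i)$ with independent uniform $U_i$. The pair $(\min U_i,\max U_i)$ has density $l(l-1)(v-u)^{l-2}$ on $0<u<v<1$. Since $Q$ has at most countably many discontinuities,
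$$P(R_l\le r)=l(l-1)\int_0^\infty h^{l-2}N_r(h)\,dh.$$

For $l=2$ this equals $2S_r(0)$, so (3.2) gives the non-strict inequality. The strict one is (1.1).

For $l\ge3$, Fubini's theorem gives
$$P(R_l\le r)=l(l-1)(l-2)\int_0^\infty\theta^{l-3}S_r(\theta)\,d\theta.$$
Changing variables in the first two terms of (3.2), we obtain
$$K_{n,l}\,P(R_l\le1)-P(R_l\le n)=l(l-1)(l-2)\int_0^\infty\theta^{l-3}D(\theta)\,d\theta\ \ge\ 0. \tag{C.1}$$

*Strictness for $l\ge3$.* Suppose that (C.1) is zero, so that $D\equiv0$. Put $w=w(\mu)>0$. For $\theta>(n-1)w$ the middle term of (3.2) vanishes. Differentiating gives $N_n(nh)=nN_1(h)$ for almost every $h>(1-1/n)w$. For each such $h$, (B.1) forces $A_1(h)\subset A_n(nh)$ up to a null set.

Let $(z,z+w)$ be short. For such $h<w$, there is then some $u\in[z,z+w-h]$ for which $(u,u+nh)$ has span at most $n$. Letting $h\uparrow w$ shows that $(z,z+nw)$ has span at most $n$.

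Partition the image of this block into $n$ intervals of length at most 1. Their preimages cut it into $n$ short blocks. Each has length at most $w$, hence exactly $w$. In particular, $(z+w,z+2w)$ is short. By iteration, $(z+jw,z+(j+1)w)\subset(0,1)$ for every $j$, which is impossible.

*Sharpness.* Since $(n-1)\delta<\delta'$, we can choose $d$ and $0<\varepsilon\le\delta$ with
$$d-\varepsilon>\delta,\qquad(n-1)d+\varepsilon\le\delta'.$$
Call the intervals $[jd,jd+\varepsilon]$, $j=1,\dots,J$, *bursts*, where $J\ge n$. A tuple of times in the bursts has range at most $\delta$ exactly when it lies in one burst. It has range at most $\delta'$ exactly when it lies in $n$ consecutive bursts, because $nd-\varepsilon>n\delta\ge\delta'$.

Give all bursts the same mass. By (B.3),
$$\frac{P(R_l\le\delta')}{P(R_l\le\delta)}=\frac{(J-n+1)\,n^l-(J-n)(n-1)^l}{J}=K_{n,l}-\frac{nK_{n,l}-n^l}{J}. \tag{C.2}$$
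This tends to $K_{n,l}$ as $J\to\infty$. ∎

## Appendix D. Proof of Theorem 3.4

Partition the edges by source, by target, or by unordered node pair, as appropriate. The counts are sums over the classes, so it suffices to treat one class. For the inequality we may take $\delta=1$ and $\delta'=n$. Let $\mu$ be the counting measure of the timestamps in the class.

For a function $\psi$ on the nonnegative integers with $\psi(0)=0$, use the sets in (B.3) to define
$$F_r[\psi]=\sum_j\psi(\mu(P_j))-\sum_j\psi(\mu(V_j)).$$
By (B.3), $F_r\big[\binom xj\big]$ is the number of $j$-sets of timestamps with range at most $r$. In view of (3.3), we must show that
$$F_n[\psi]\le F_1\big[\psi(nx)-\psi((n-1)x)\big] \tag{D.1}$$
holds for $\psi(x)=\binom xl$.

By (3.2) and (B.4), inequality (D.1) holds for $\psi(x)=(x-\theta)_+^2$ with $\theta\ge0$. It is an equality for $\psi(x)=x$. These two facts settle $l=2$. For $l\ge3$,
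$$\frac{\sum_{x\ge0}\binom xlz^x}{\sum_{x\ge0}x^2z^x}=\frac{z^{l-1}}{(1-z^2)(1-z)^{l-3}}=\sum_{j\ge0}\beta_jz^j,$$
where every $\beta_j\ge0$. Hence $\binom xl=\sum_j\beta_j(x-j)_+^2$ on the nonnegative integers, and (D.1) follows by linearity.

For sharpness, put $l$ edges of one class in each of the $J$ bursts of Appendix C. Both sides of the asserted inequality equal
$$J\left\{\binom{nl}{l}-\binom{(n-1)l}{l}\right\}+O(1)\qquad(J\to\infty).$$
Each $C^\star_{j,\delta}$ equals $J\binom lj$. Decreasing any coefficient therefore violates the inequality for large $J$. ∎

## Appendix E. Proof of Theorem 3.5

The $l$th factorial moment measure of a Poisson process with intensity $\Lambda$ is $\Lambda^{\otimes l}$ [6, Chapter 4]. The node pairs are independent of the times, so
$$E[C_\delta\mid\Lambda]=\frac{\gamma_H}{l!}\,\Lambda^{\otimes l}\Big\{(t_1,\dots,t_l):\max_it_i-\min_it_i\le\delta\Big\}. \tag{E.1}$$
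On the event $|\Lambda|>0$, apply Theorem 3.1 to $\Lambda/|\Lambda|$. Taking expectations gives $EC_{\delta'}<K_{n,l}EC_\delta$. Every local count is nondecreasing in the duration, so the same is true of (2.1). Therefore
$$\frac{\mathrm{RE}(\delta)}{\mathrm{RE}(\delta')}\le\frac{EC_{\delta'}}{EC_\delta}<K_{n,l}.$$

For sharpness, let $\Lambda$ spread unit mass uniformly over each of the $J$ bursts of Appendix C. By (C.2) and (E.1), the ratio of the means tends to $K_{n,l}$.

For the relative error, add one further burst of width $\varepsilon$ and mass $b$, at distance greater than $\delta'$ from the others. Take $J=\lfloor b^{l+1/2}\rfloor$ and let $b\to\infty$. The added burst contributes $\gamma_Hb^l/l!=o(J)$ to each mean, so we still have $EC_{\delta'}/EC_\delta\to K_{n,l}$.

The contribution of the added burst to $E\sum_i\eta(e_i)^2$ is the same at both durations. By the Cauchy–Schwarz inequality it is at least
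$$\frac{(l\gamma_Hb^l/l!)^2}{b},$$
which has order $b^{2l-1}$. The other bursts contribute $O(J)$, because their local counts are bounded by powers of Poisson variables with bounded means. Since $l\ge2$, we have $J=o(b^{2l-1})$. The ratio of the two mean squared errors thus tends to 1, and $\mathrm{RE}(\delta)/\mathrm{RE}(\delta')\to K_{n,l}$. ∎
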